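# ADAM WITH A PREDICTABLE POTENTIAL: A SHORT PROOF OF DIMENSION-FREE CONVERGENCE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We give a short proof that bias-corrected Adam has expected average gradient norm at most $CT^{-1/4}$ under $L$-smoothness and $p$-affine variance, for every $\beta_2\in[0,1)$ and with no explicit dimension in $C$. This theorem is due to Anonymous (2026), whose proof bounds the cumulative cost of incorrect update signs. We derive it from a single one-step inequality. Our potential is the objective gap plus a multiple of the squared *predictable part* of the momentum error. The proof uses no sign decomposition, no expansion of the momentum over past iterates, and no coupled cumulative estimates. It recovers every conclusion of the theorem, with a wider step-size range and no larger constants. The same inequality gives the high-probability extension under $(L_0,L_1,q)$-smoothness.

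## 1 INTRODUCTION

Adam (Kingma & Ba, 2015) is the standard optimizer for large neural networks, so guarantees that do not grow with the parameter count $d$ are of particular interest. They are delicate because the numerator and denominator of the update are built from the same samples. When the noise has only a second moment, the denominator also has no deterministic upper bound.

Anonymous (2026), called *the source paper* below, overcomes both difficulties and proves an $\mathcal O(T^{-1/4})$ rate with full bias correction. Its proof separates each update into a sign and a magnitude, expands the momentum error over the whole history, and solves coupled inequalities for three cumulative quantities. Related analyses use one-step potentials, but they prove different statements (Table 1).

**Table 1:** Closest analyses of Adam. Guarantees are in expectation unless marked otherwise.

| Reference | Bias correction | Setting | Guarantee | Main device |
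|---|---|---|---|---|
| Guo et al. (2021) | Remark only | Denominator bounded above and below | $\ell_2$ | Descent and error recursion |
| Li et al. (2023) | Yes | Bounded or sub-Gaussian noise | $\ell_2$, high probability | Potential, stopping, concentration |
| Li et al. (2025) | No | Bounded variance | $\ell_1$, factor $\sqrt d$ | Three-term potential |
| Anonymous (2026) | Yes | $p$-affine variance | $\ell_2$, no explicit $d$ | Signs, expansion, coupled sums |
| **This paper** | Yes | $p$-affine variance | $\ell_2$, no explicit $d$ | Two-term predictable potential |

Let $e_t=\hat m_t-\nabla F(x_t)$ be the momentum error, and let $\bar e_t$ be its conditional mean before sample $t$ is drawn. We follow

$$
\Phi_t=F(x_t)-F^*+\frac{\gamma}{2\epsilon(1-\beta_1)}\|\bar e_t\|^2 .
$$

The error contributes at most $\frac{\gamma}{2\epsilon}\|e_t\|^2$ to the change in the objective. Momentum averaging removes the same amount from the second term of the potential. These contributions cancel on every sample path, so correlations with the denominator never need to be estimated.

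- **One inequality.** Lemma 4.1 holds from the first iteration, and $\Phi_1$ is exactly the initial gap. An induction and Cauchy–Schwarz then give the rate.
- **Full strength.** Theorem 4.2 and Corollaries 4.3–4.4 imply the statements with the same numbers in the source paper, including their explicit constants.
- **No second analysis for generalized smoothness.** The high-probability result reuses Lemma 4.1 up to a stopping time.

## 2 RELATED WORK

The individual tools used here are known. We credit them below and prove everything we need in the appendix.

**Potentials for momentum methods.** Guo et al. (2021) combine a descent inequality with the moving-average error recursion of Wang et al. (2017), assuming two-sided bounds on the denominator. Li et al. (2023) use a potential made of the objective gap and $\|e_t\|^2$. We also borrow their recursive form of bias correction and their stopping rule based on the objective gap.

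The closest argument is that of Li et al. (2025), which also treats weight decay. They apply the polarization identity with Adam's random weights and retain the resulting momentum energy to pay for gradient drift. We take this idea from them. Their potential contains the gap, a squared momentum error, and the previous step's weighted momentum energy, and its recursion starts at the second iteration. Our change is to use $\bar e_{t+1}$, which already contains the drift caused by step $t$. Each step then pays for its own drift, which removes both the third term and the exceptional first step.

**Convergence of sign descent.** The sign–magnitude view of Adam goes back to Balles & Hennig (2018). Peng et al. (2025) use it to obtain a dimension-free rate under additional trajectory conditions, including independent and identically distributed update magnitudes across coordinates. The source paper needs no such conditions. Its proof is the only earlier one we know of for the theorem considered here.

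**Unbounded noise and dimension dependence.** Controlling noise through the objective gap is familiar from SGD (Khaled & Richtárik, 2020). Removing an adaptive denominator by Hölder's inequality is also established (Ward et al., 2019; Huang et al., 2021). We follow the source paper in its linearization of the $p$-affine bound, its denominator moment estimate, and its stopping thresholds. Jin et al. (2026) handle local generalized smoothness with sharper confidence dependence. They take $\beta_2=1-1/T$, omit bias correction, and obtain bounds that depend on $d$.

## 3 PRELIMINARY

### 3.1 NOTATION

We minimize a differentiable function $F(x)=\mathbb E_\xi f(x;\xi)$ on $\mathbb R^d$ from a deterministic point $x_1$. The Euclidean norm is $\|\cdot\|$, and $z^{(j)}$ is coordinate $j$ of $z$. Squares, roots, absolute values, and quotients of vectors act coordinatewise.

The samples $\xi_t$ are independent copies of $\xi$. Write $\mathscr F_t=\sigma(\xi_1,\dots,\xi_t)$ and $\mathbb E_t=\mathbb E[\,\cdot\mid\mathscr F_{t-1}]$. A quantity indexed by $t$ is *predictable* if it is $\mathscr F_{t-1}$-measurable.

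### 3.2 DETAILS OF ADAM

**Algorithm 1 (Adam).** Fix $\gamma,\epsilon>0$ and $\beta_1,\beta_2\in[0,1)$. Starting from $m_0=v_0=0$, compute for $t=1,\dots,T$:

$$
\begin{aligned}
g_t&=\nabla f(x_t;\xi_t),\\
m_t&=\beta_1m_{t-1}+(1-\beta_1)g_t, &\qquad \hat m_t&=m_t/(1-\beta_1^t),\\
v_t&=\beta_2v_{t-1}+(1-\beta_2)g_t^2, & \hat v_t&=v_t/(1-\beta_2^t),\\
D_t&=\sqrt{\hat v_t}+\epsilon, & x_{t+1}&=x_t-\gamma\,\hat m_t/D_t .
\end{aligned}
$$

We abbreviate

$$
\delta=1-\beta_1,\quad G_t=\nabla F(x_t),\quad \zeta_t=g_t-G_t,\quad e_t=\hat m_t-G_t,\quad u_t=|\hat m_t|/D_t .
$$

Set $\hat m_0=0$. Dividing the momentum recursion by $1-\beta_1^t$ gives

$$
\hat m_t=(1-\alpha_t)\hat m_{t-1}+\alpha_tg_t,\qquad \alpha_t:=\frac{\delta}{1-\beta_1^t}\in[\delta,1]. \tag{1}
$$

Hence

$$
e_t=\bar e_t+\alpha_t\zeta_t,\qquad \bar e_t:=(1-\alpha_t)(\hat m_{t-1}-G_t). \tag{2}
$$

The vector $\bar e_t$ is predictable and is defined for $t\le T+1$. Since $\alpha_1=1$, we have $\bar e_1=0$.

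### 3.3 ASSUMPTIONS AND CONDITIONS

We keep the labels of the source paper. Call $F$ *$L$-smooth at $x$* if $\|\nabla F(y)-\nabla F(x)\|\le L\|y-x\|$ for all $y\in\mathbb R^d$.

**Assumption A** [Lower bound]. $F\ge F^*$ for some finite $F^*$. We put $\Delta=F(x_1)-F^*$.

**Assumption B.1** [$L$-smoothness]. For some $L>0$, $F$ is $L$-smooth at every point.

**Assumption B.3** [$(L_0,L_1,q)$-smoothness]. For some $L_0,L_1>0$ and $q\in[0,1]$, $F$ is $(L_0+L_1\|\nabla F(x)\|^q)$-smooth at every $x$.

**Assumption C.3** [$p$-affine variance]. For some $\sigma_0,\sigma_1\ge0$ and $p\in[0,2]$, and for every $t$,

$$
\mathbb E_t\zeta_t=0,\qquad \mathbb E_t\|\zeta_t\|^2\le\sigma_0^2+\sigma_1^2\|G_t\|^p . \tag{3}
$$

Because $\xi_t$ is independent of the past, the pointwise form of C.3 in the source paper implies (3).

## 4 MAIN RESULTS: CONVERGENCE FROM A ONE-STEP INEQUALITY

Write $\gamma=C_2\delta$. Define the potential and the weighted energy by

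$$
\Phi_t=F(x_t)-F^*+\frac{C_2}{2\epsilon}\|\bar e_t\|^2,
\qquad
w_t=\sum_{j=1}^d\frac{(G_t^{(j)})^2+(\hat m_t^{(j)})^2}{D_t^{(j)}} . \tag{4}
$$

Under Assumption A both are nonnegative, and $\Phi_1=\Delta$. Let $D_{t,\max}=\max_jD_t^{(j)}$. From $\epsilon\le D_t^{(j)}\le D_{t,\max}$ and $2|ab|\le a^2+b^2$, we get

$$
\epsilon\|u_t\|^2\le w_t,\qquad
2\langle|G_t|,u_t\rangle\le w_t,\qquad
\|G_t\|^2\le D_{t,\max}\,w_t . \tag{5}
$$

Thus $w_t$ controls the step length, the source paper's ideal sign descent, and the gradient norm.

**Lemma 4.1 (One-step inequality).** *Assume A and C.3, and let $L>0$ satisfy $C_2L\le\epsilon/6$. On the event that $F$ is $L$-smooth at $x_t$,*

$$
\mathbb E_t\Big[\Phi_{t+1}+\frac{2\gamma}{5}w_t\Big]\le\Phi_t+\frac{C_2\alpha_t^2}{2\epsilon}\,\mathbb E_t\|\zeta_t\|^2 . \tag{6}
$$

Appendix B proves the lemma, and Appendix C sums it to obtain the main theorem.

**Theorem 4.2.** *Assume A, B.1, and C.3. For $T\ge2$, run Algorithm 1 with any $\beta_2\in[0,1)$ and*

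$$
1-\beta_1=T^{-1/2},\qquad \gamma=\frac{C_2}{\sqrt T},\qquad 0<C_2\le\frac{\epsilon}{L\max\{6,\,3p\sigma_1^2\}} . \tag{7}
$$

*Define*

$$
\begin{aligned}
\hat\sigma^2&=\sigma_0^2+(1-p/2)\sigma_1^2, &
\overline\Delta&=2\Delta+\frac{3C_2\hat\sigma^2}{\epsilon}, &
\Sigma^2&=\hat\sigma^2+pL\sigma_1^2\overline\Delta,\\
C_W&=\frac{2\Delta}{C_2}+\frac{3\Sigma^2}{\epsilon}, &
C_U&=\frac{5C_W}{4\epsilon}, &
C_E&=\sqrt3\,\Sigma+C_2L\sqrt{C_U}.
\end{aligned} \tag{8}
$$

*Then*

$$
\max_{t\le T+1}\mathbb E\Phi_t\le\overline\Delta,\qquad
\frac1T\sum_{t=1}^T\mathbb Ew_t\le\frac{5C_W}{4\sqrt T}. \tag{9}
$$

*Moreover,*

$$
\max_{t\le T+1}\mathbb E[F(x_t)-F^*]\le\overline\Delta,\qquad
\frac1T\sum_{t=1}^T\mathbb E\langle|G_t|,u_t\rangle\le\frac{C_W}{\sqrt T},\qquad
\frac1T\sum_{t=1}^T\mathbb E\|e_t\|\le\frac{C_E}{T^{1/4}} . \tag{10}
$$

**Corollary 4.3 (Expected stationarity).** *In the setting of Theorem 4.2, put $D_*=\epsilon+\sqrt{2L\overline\Delta+\Sigma^2}$. Then*

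$$
\frac1T\sum_{t=1}^T\mathbb E\|\nabla F(x_t)\|\le\sqrt{\tfrac54D_*C_W}\;T^{-1/4}. \tag{11}
$$

**Corollary 4.4 (Generalized smoothness).** *Assume A, B.3, and C.3. Given $\rho\in(0,1)$ and $T\ge2$, set*

$$
\begin{aligned}
Q&=1+4\Delta/\rho, & H_\rho&=\max\big\{\sqrt{4QL_0},\,(4QL_1)^{1/(2-q)}\big\},\\
L_\rho&=L_0+L_1H_\rho^q, & \Sigma_\rho^2&=\sigma_0^2+\sigma_1^2H_\rho^p,\\
\eta_\rho&=\min\Big\{\frac1{32},\frac{\rho QL_\rho}{120\Sigma_\rho^2}\Big\}, & A_\rho&=\Delta+\frac{30\eta_\rho\Sigma_\rho^2}{L_\rho},\\
C_{W,\rho}&=\frac{2A_\rho L_\rho}{\eta_\rho\epsilon}, & D_\rho&=\epsilon+\sqrt{H_\rho^2+\Sigma_\rho^2},
\end{aligned} \tag{12}
$$

*with $\eta_\rho=1/32$ when $\Sigma_\rho=0$. Run Algorithm 1 with $1-\beta_1=T^{-1/2}$, $\gamma=\eta_\rho\epsilon/(L_\rho\sqrt T)$, and any $\beta_2\in[0,1)$. With probability at least $1-\rho$,*

$$
\frac1T\sum_{t=1}^T\|\nabla F(x_t)\|\le\frac{2K_\rho}{\rho}\,T^{-1/4},
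\qquad K_\rho:=\sqrt{\tfrac54D_\rho C_{W,\rho}} . \tag{13}
$$

The corollaries are proved in Appendices D and E.

**Recovery of the original statements.** The source paper requires $C_2\le\epsilon/(L\max\{32,60p\sigma_1^2\})$, which implies (7). Its constants arise from (8) by replacing $3$ with $60$ in $\overline\Delta$ and $C_W$, and adding $15\Sigma^2/\epsilon^2$ to $C_U$. Each constant is nondecreasing in those defined before it, so (10) implies all three conclusions of its Theorem 4.2.

In its notation, the constants in its two corollaries are $2C_E+\sqrt{2D_*C_W}$ and $K_{2,\rho}=2C_{E,\rho}+\sqrt{2D_\rho C_{W,\rho}}$. The first summands are nonnegative, and the second summands alone dominate the constants in (11) and (13).

**What the potential removes.** Table 2 compares the two proofs. The rate (11) also no longer depends on the tracking bound in (10), which we prove only to recover the whole theorem.

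**Table 2:** Steps of the source proof and their replacements. Numbers in the left column refer to the source paper.

| Source proof | This proof |
|---|---|
| Preliminary proof that all moments are finite | No separate step, since every term in (6) is nonnegative |
| Sign decomposition and wrong-sign bound, (8)–(9) | $2ab=a^2+b^2-(a-b)^2$ |
| Momentum expansion with two weight arrays, (33)–(37) | One conditional variance identity and $\sum_t\alpha_t^2\le3$ |
| Double geometric sum for the drift, (38)–(40) | Convexity of the square |
| Coupled absorption, (41)–(43) | Cancellation within one step |
| Provisional noise bound and maximum over prefixes, (45)–(47) | Induction on $t$ |
| Split into reliable and unreliable coordinates, (49)–(50) | Last inequality of (5) |
| Stopped tracking and absorption, Lemmas E.1–E.2 | Lemma 4.1, unchanged |

**Parameter scope.** As in the source paper, $\beta_1$ and $\gamma$ depend on the horizon, and the bounds deteriorate as $\epsilon\to0$. That paper's Section 5 is a separate application to normalized networks, which we do not reprove.

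## 5 CONCLUSION

The dimension-free convergence of bias-corrected Adam follows from a one-step inequality for a two-term potential. Using the predictable momentum error places the descent and the gradient drift in the same step, where they can be compared pathwise. The second-moment estimate enters only through $D_t^{(j)}\ge\epsilon$ and a bound on $\mathbb ED_{t,\max}$, which explains why every $\beta_2\in[0,1)$ is allowed.

## REFERENCES

Anonymous. Adam as magnitude-weighted sign descent: Dimension-free convergence under weak assumptions. Submitted to ICLR 2027, 2026.

Lukas Balles and Philipp Hennig. Dissecting Adam: The sign, magnitude and variance of stochastic gradients. In *ICML*, 2018.

Zhishuai Guo, Yi Xu, Wotao Yin, Rong Jin, and Tianbao Yang. A novel convergence analysis for algorithms of the Adam family and beyond. arXiv:2104.14840, 2021.

Feihu Huang, Junyi Li, and Heng Huang. SUPER-ADAM: Faster and universal framework of adaptive gradients. In *NeurIPS*, 2021.

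Ruinan Jin, Difei Cheng, Ling Chen, Jun Luo, Hao Zhou, and Youzhi Zhang. Adam under generalized smoothness with second-moment-type stochastic gradients. arXiv:2609.37787, 2026.

Ahmed Khaled and Peter Richtárik. Better theory for SGD in the nonconvex world. arXiv:2002.03329, 2020.

Diederik Kingma and Jimmy Ba. Adam: A method for stochastic optimization. In *ICLR*, 2015.

Haochuan Li, Alexander Rakhlin, and Ali Jadbabaie. Convergence of Adam under relaxed assumptions. In *NeurIPS*, 2023. arXiv:2304.13972.

Huan Li, Yiming Dong, and Zhouchen Lin. On the $O(\sqrt d/K^{1/4})$ convergence rate of AdamW measured by $\ell_1$ norm. In *NeurIPS*, 2025. Extended version: arXiv:2505.11840.

Hanyang Peng, Shuang Qin, Yue Yu, Fangqing Jiang, Hui Wang, and Zhouchen Lin. Simple convergence proof of Adam from a sign-like descent perspective. arXiv:2507.05966, 2025.

Mengdi Wang, Ethan X. Fang, and Han Liu. Stochastic compositional gradient descent: Algorithms for minimizing compositions of expected-value functions. *Mathematical Programming*, 161:419–449, 2017.

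Rachel Ward, Xiaoxia Wu, and Léon Bottou. AdaGrad stepsizes: Sharp convergence over nonconvex landscapes. In *ICML*, 2019.

# APPENDIX

## A TWO ELEMENTARY LEMMAS

**Lemma A.1 (Standard descent bounds).** *Assume A, and let $F$ be $L$-smooth at $x$ with $L>0$. Then, for all $y$,*

$$
F(y)\le F(x)+\langle\nabla F(x),y-x\rangle+\frac L2\|y-x\|^2, \tag{14}
$$

$$
\|\nabla F(x)\|^2\le2L\,(F(x)-F^*). \tag{15}
$$

*Proof.* For (14), integrate $\langle\nabla F(x+s(y-x))-\nabla F(x),\,y-x\rangle\le Ls\|y-x\|^2$ over $s\in[0,1]$. For (15), take $y=x-\nabla F(x)/L$ and use $F(y)\ge F^*$. □

**Lemma A.2 (Bias-correction weights).** *If $\delta=T^{-1/2}$, then $\sum_{t=1}^T\alpha_t^2\le3$.*

*Proof.* By (1), $\alpha_{t+1}=\alpha_t/(1+\alpha_t-\delta)$. Since $\delta\le\alpha_t\le1$,

$$
(2+\delta)\alpha_{t+1}-(\alpha_t+\delta)=\frac{(1-\alpha_t)(\alpha_t-\delta)+\delta^2}{1+\alpha_t-\delta}\ge0 .
$$

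Multiplying by $\alpha_t-\delta$ gives

$$
\alpha_t^2-\delta^2\le(2+\delta)\alpha_{t+1}(\alpha_t-\delta)=(2+\delta)(\alpha_t-\alpha_{t+1}).
$$

The right side telescopes, so $\sum_{t\le T}\alpha_t^2\le T\delta^2+(2+\delta)(1-\delta)\le3$. □

## B PROOF OF LEMMA 4.1

*Proof.* Put $\kappa=C_2L/\epsilon\le1/6$. The step $x_{t+1}-x_t$ has length $\gamma\|u_t\|$.

**The objective.** Applying $2ab=a^2+b^2-(a-b)^2$ in each coordinate gives

$$
2\langle G_t,\hat m_t/D_t\rangle=w_t-\sum_j\frac{(e_t^{(j)})^2}{D_t^{(j)}}\ge w_t-\frac{\|e_t\|^2}{\epsilon}.
$$

By (5) and $\gamma\le C_2$, we also have $L\gamma\|u_t\|^2\le\kappa w_t$. Hence (14) yields

$$
F(x_{t+1})\le F(x_t)-\frac\gamma2(1-\kappa)w_t+\frac{\gamma}{2\epsilon}\|e_t\|^2 . \tag{16}
$$

**The predictable error.** By (2), $\bar e_{t+1}=(1-\alpha_{t+1})(e_t+G_t-G_{t+1})$. Since $\alpha_{t+1}\in[\delta,1]$ and $\|G_t-G_{t+1}\|\le L\gamma\|u_t\|=\delta\kappa\epsilon\|u_t\|$,

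$$
\|\bar e_{t+1}\|\le(1-\delta)\|e_t\|+\delta\cdot\kappa\epsilon\|u_t\| .
$$

Convexity of the square and (5) give

$$
\|\bar e_{t+1}\|^2\le(1-\delta)\|e_t\|^2+\delta\kappa^2\epsilon\,w_t . \tag{17}
$$

**Cancellation.** Add $C_2/(2\epsilon)$ times (17) to (16). Because $C_2\delta=\gamma$,

$$
\Phi_{t+1}+\frac\gamma2(1-\kappa-\kappa^2)w_t\le F(x_t)-F^*+\frac{C_2}{2\epsilon}\|e_t\|^2 .
$$

Here $1-\kappa-\kappa^2\ge29/36>4/5$. Finally, $\bar e_t$ is predictable and $\mathbb E_t\zeta_t=0$, so

$$
\mathbb E_t\|e_t\|^2=\|\bar e_t\|^2+\alpha_t^2\,\mathbb E_t\|\zeta_t\|^2 . \tag{18}
$$

Taking $\mathbb E_t$ in the preceding inequality proves (6). □

## C PROOF OF THEOREM 4.2

*Proof.* **The potential bound.** We show by induction that $\mathbb E\Phi_t\le\overline\Delta$. This holds for $t=1$ because $\Phi_1=\Delta$. Suppose it holds for all $t\le N$, where $N\le T$. For these $t$, inequalities (15) and (3), together with Young's inequality $a^p\le1-p/2+(p/2)a^2$, give

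$$
\mathbb E\|G_t\|^2\le2L\overline\Delta,\qquad
\mathbb E\|\zeta_t\|^2\le\hat\sigma^2+pL\sigma_1^2\overline\Delta=\Sigma^2 . \tag{19}
$$

Take expectations in (6) and sum over $t\le N$. The terms that telescope are finite by the induction hypothesis. Lemma A.2, (8), and (7) then give

$$
\mathbb E\Phi_{N+1}+\frac{2\gamma}5\sum_{t=1}^N\mathbb Ew_t
\le\Delta+\frac{3C_2\Sigma^2}{2\epsilon}
=\frac{\overline\Delta}2\Big(1+\frac{3C_2pL\sigma_1^2}{\epsilon}\Big)\le\overline\Delta . \tag{20}
$$

This completes the induction, so (19) holds for all $t\le T$.

The middle expression in (20) equals $C_2C_W/2$. Taking $N=T$ and using $\gamma T=C_2\sqrt T$ proves (9). The first two bounds in (10) follow from $F(x_t)-F^*\le\Phi_t$ and (5).

**The tracking bound.** Let $X=\sum_{t\le T}\mathbb E\|e_t\|^2$, which is finite by (9), (18), and (19). Sum the expectation of (18) over $t\le T$. Using $\bar e_1=0$, (17), (19), and Lemma A.2,

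$$
X\le(1-\delta)X+\delta\kappa^2\epsilon\sum_{t=1}^T\mathbb Ew_t+3\Sigma^2 .
$$

By (9) and $\delta=T^{-1/2}$, this gives $X/T\le(3\Sigma^2+C_2^2L^2C_U)T^{-1/2}\le C_E^2T^{-1/2}$. Jensen's inequality yields the last bound in (10). □

## D PROOF OF COROLLARY 4.3

*Proof.* For every $\beta_2\in[0,1)$, the number $\|\hat v_t\|_1$ is a convex combination of $\|g_1\|^2,\dots,\|g_t\|^2$ with deterministic weights. By (3) and (19),

$$
\mathbb E\|g_k\|^2=\mathbb E\|G_k\|^2+\mathbb E\|\zeta_k\|^2\le2L\overline\Delta+\Sigma^2 .
$$

Since $D_{t,\max}\le\epsilon+\|\hat v_t\|_1^{1/2}$, Jensen's inequality gives $\mathbb ED_{t,\max}\le D_*$. Now (5), Cauchy–Schwarz, and (9) yield

$$
\frac1T\sum_{t=1}^T\mathbb E\|G_t\|
\le\frac1T\sum_{t=1}^T\mathbb E\sqrt{D_{t,\max}w_t}
\le\Big(\frac{D_*}{T}\sum_{t=1}^T\mathbb Ew_t\Big)^{1/2}
\le\sqrt{\tfrac54D_*C_W}\;T^{-1/4}. \qquad\square
$$

## E PROOF OF COROLLARY 4.4

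*Proof.* Let $\tau$ be the first $t\le T+1$ with $F(x_t)-F^*>Q$, and let $\tau=\infty$ if there is none. The indicators $I_t=\mathbf 1_{\{t<\tau\}}$ are predictable and nonincreasing.

**Before the exit.** If $I_t=1$, then B.3 and (15) give $\|G_t\|^2\le2Q(L_0+L_1\|G_t\|^q)$. Thus $\|G_t\|^2\le4QL_0$ or $\|G_t\|^{2-q}\le4QL_1$, and in either case $\|G_t\|\le H_\rho$. Consequently $F$ is $L_\rho$-smooth at $x_t$, and $\mathbb E_t\|\zeta_t\|^2\le\Sigma_\rho^2$.

**The stopped potential.** Here $C_2=\eta_\rho\epsilon/L_\rho$, so Lemma 4.1 applies with $L=L_\rho$ on $\{I_t=1\}$. On $\{I_t=0\}$ the stopped potential does not change. Therefore

$$
\mathbb E\Big[\Phi_{(t+1)\wedge\tau}+\frac{2\gamma}5I_tw_t\Big]\le\mathbb E\Phi_{t\wedge\tau}+\frac{\eta_\rho\Sigma_\rho^2}{2L_\rho}\alpha_t^2 .
$$

Summing and using Lemma A.2 gives

$$
\mathbb E\Phi_{(T+1)\wedge\tau}+\frac{2\gamma}5\sum_{t=1}^T\mathbb E[I_tw_t]\le A_\rho\le\frac{\rho Q}2 . \tag{21}
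$$

The last inequality holds because each summand of $A_\rho$ is at most $\rho Q/4$. On $\{\tau\le T+1\}$ we have $\Phi_\tau>Q$, so $\mathbb P(\tau\le T+1)\le\rho/2$.

**The gradient norm.** For $k\le t$, we have $\mathbb E[I_t\|g_k\|^2]\le\mathbb E[I_k\|g_k\|^2]\le H_\rho^2+\Sigma_\rho^2$. The convex-combination argument of Appendix D therefore gives $\mathbb E[I_tD_{t,\max}]\le D_\rho$. By (5), Cauchy–Schwarz, and (21),

$$
\mathbb E\Big[\frac1T\sum_{t=1}^TI_t\|G_t\|\Big]\le\Big(D_\rho\,\frac{5A_\rho}{2\gamma T}\Big)^{1/2}=K_\rho T^{-1/4}.
$$

By Markov's inequality, this stopped average exceeds $2K_\rho T^{-1/4}/\rho$ with probability at most $\rho/2$. It equals the full average when $\tau=\infty$. A union bound proves (13). □
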